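\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\hat}{\widehat}

\newtheorem{theo}{Theorem}[section]
\newtheorem*{theointro}{Theorem}
\newtheorem*{corointro}{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{cond}{Assumption}
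\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newtheorem*{rems}{Remarks}

\title[Optimal exponential inequalities for functional estimation]{Optimal exponential inequalities for functional estimation under any rate of weak dependence; applications to dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We find the worst-case order of the deviations of kernel density and regression estimators for $\CC$-weakly dependent data. The result is non-asymptotic and covers every sequence of dependence coefficients, summable or not. An explicit quantity bounds the deviation at each bandwidth and confidence level. Whenever this quantity is at most one, no estimator improves on it by more than a constant factor. We deduce the pointwise minimax rates on H\"older classes, both for processes and for the invariant density of a measurable dynamical system with prescribed decay of correlations.
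\end{abstract}
\maketitle

An orbit of a chaotic map is not mixing in the classical probabilistic senses, but regular observables decorrelate along it. How much does the speed of this decorrelation tell us about the accuracy with which the invariant density, or a regression function, can be estimated? Maume-Deschamps \cite{MD} studied this question with coefficients $\Phi(k)$ attached to a space $\CC$ of observables. Suppose that the kernel at bandwidth $h$ has norm $O(h^{-\beta})$ in $\CC$ and that $\sum\Phi(k)<\infty$. Her main theorem bounds the probability of a deviation of size $t$ by a multiple of $\exp(-cnh^{\beta+2}t^2)$. For independent real data and $t\le1$, the exponent is $nht^2$.

Several authors have narrowed this gap. For exponentially decreasing coefficients, Hang and Steinwart \cite{HS} proved a Bernstein inequality in which $n$ is replaced by $n/(\log n)^2$. It is applied to density estimation in \cite{HSFS}. Blanchard and Zadorozhnyi \cite{BZ} and Yuan and Spindler \cite{YS} reduced the loss to one logarithm. They also treated polynomial rates, at the cost of a power of $n$. Moment bounds for density estimators under related coefficients are given in \cite{DP,RW,DM}. In particular, Ragache and Wintenberger \cite{RW} reach the pointwise rate of the independent case for smoothness $s$ when stronger Lipschitz coefficients are $O(k^{-\alpha})$ with $\alpha>1+2/d+1/s$, under a further hypothesis on the joint laws. They ask for the minimax rates under polynomial decay. All of these results are upper bounds.

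We give upper and lower bounds that match for every sequence $\Phi$. Here is an informal statement. Let $(X_i,Y_i)$ be a stationary process in $\R^d\times[-1,1]$. Let $f$ be the density of $X_0$, let $r(x)=\E(Y_0\,|\,X_0=x)$, and put
\begin{equation}\label{est}
\hat f_n(x)=\frac1{nh^d}\sum_{i=0}^{n-1}K\Big(\frac{x-X_i}h\Big),\qquad
\hat g_n(x)=\frac1{nh^d}\sum_{i=0}^{n-1}Y_i\,K\Big(\frac{x-X_i}h\Big).
\end{equation}
The estimator $\hat r_n(x)$ is the ratio $\hat g_n(x)/\hat f_n(x)$ truncated to $[-1,1]$, and is $0$ if $\hat f_n(x)=0$. The truncation has no effect when $K\ge0$. Set
$$\gamma=\frac d{d+\beta},\qquad \delta_k=\frac{\Phi(k)}{h^{d+\beta}},$$
and define, for an integer $m\ge1$,
\begin{equation}\label{Delta}
\begin{gathered}
a=\frac1m\sum_{k=0}^{m-1}\delta_k^{\gamma}\,\Id_{\{\delta_k\ge1\}},\qquad
b=\frac1{\sqrt m}\sum_{k=1}^{m}\frac{\min(1,\delta_k)}{\sqrt k},\\
\Delta(m,h)=a+\sqrt a+b .
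\end{gathered}
\end{equation}

\begin{theointro}
Let $\CC$ be a space of functions of bounded variation, or of H\"older or Lipschitz functions. For $1\le m\le n$,
$$\P\big(|\hat f_n(x)-\E\hat f_n(x)|>C\Delta(m,h)\big)\le e^{-n/m}.$$
Conversely, for every $\Phi$, $m$, $n$ and small $h$, some process with coefficients at most $\Phi$ and density at most $2$ satisfies
$$\P\big(|\hat f_n(x)-\E\hat f_n(x)|\ge c\min(1,\Delta(m,h))\big)\ge\tfrac14e^{-n/m}.$$
The constants do not depend on $\Phi$, $m$, $n$, $h$. Similar bounds hold for $\hat r_n$. On a H\"older class of order $s$, the minimax error for $f(x)$ and for $r(x)$ is obtained by balancing $h^s$ and $\Delta(n,h)$.
\end{theointro}

The term $a$ accounts for clusters of returns near $x$, and $b$ for a slow drift of the conditional density. For $\Phi(k)=(1+k)^{-\alpha}$ there are two transitions. The rate of the independent case holds if and only if $\alpha>1+\beta/d$, and the formula for the rate changes again at $\alpha=1/2$. Nothing changes at the summability threshold $\alpha=1$ unless $\beta=0$.

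\begin{corointro}
Consider the measurable dynamical systems whose correlations between $\CC$ and $L^1$ are bounded by a given positive sequence $\Phi$. The minimax rate for estimating the invariant density from one orbit is the same as for processes, and $\hat f_n$ attains it.
\end{corointro}

Section \ref{sec1} contains the hypotheses and the precise statements, Section \ref{sec2} the proofs, and Section \ref{sec3} explicit rates and examples.

\tableofcontents

\section{Hypotheses and statement of the results}\label{sec1}

\subsection{Weak dependence}
Let $\Sigma\subset\R^d$ be a Borel set. We write $|\cdot|$ for the sup norm of $\R^d$ and $\BB(x,\rho)$ for its closed balls. Let $\CC$ be a normed space of bounded measurable functions on $\Sigma$. The process $(X_i,Y_i)_{i\ge0}$ is stationary with values in $\Sigma\times[-1,1]$. The law $\mu$ of $X_0$ has a density $f$, extended by $0$ outside $\Sigma$, and we choose a version of $r$ with $|r|\le1$. Let $\MM_i=\sigma(X_j,Y_j:0\le j\le i)$, which is trivial for $i<0$.

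\begin{defi}\label{dep}
A \emph{rate} is a non-increasing sequence $\Phi:\N\to[0,1]$ with $\Phi(0)=1$. The process is \emph{$\Phi$-dependent} if, for every $g\in\CC$, both $W_j=g(X_j)$ and $W_j=Y_jg(X_j)$ satisfy
\begin{equation}\label{phi}
\|\E(W_{i+k}\,|\,\MM_i)-\E W_{i+k}\|_\infty\le\Phi(k)\,\|g\|_\CC\qquad(i\ge0,\ k\ge1).
\end{equation}
\end{defi}

\begin{rem}
By duality between $L^1$ and $L^\infty$, these are the conditions of \cite[Definition 1]{MD}, tested on the unit ball of $\CC$ instead of the larger ball of a semi-norm. A constant factor in $\Phi$ can be absorbed in the norm. Boundedness of $Y_i$ is implicit in \cite{MD}: take lag $0$ and $g=1$ there. For density estimation alone, take $Y_i=1$. In \cite{MD} the condition on $g(X_j)$ involves only the past of $X$. We treat this variant at the end of Section \ref{upperproof}.
\end{rem}

\subsection{Regularity conditions}
For a function $\varphi$ on $\R^d$, let $\varphi_{h,x}$ be the function $y\mapsto\varphi((x-y)/h)$ on $\Sigma$.

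\begin{cond}\label{kernel}
The kernel $K$ vanishes outside $[-1,1]^d$ and $\int K=1$. There are $\beta\ge0$, $\kappa\ge1$ and a function $\chi$ with $\Id_{[-1,1]^d}\le\chi\le\Id_{[-2,2]^d}$ such that $|K|\le\kappa$ and
$$\|K_{h,x}\|_\CC\le\kappa h^{-\beta},\qquad\|\chi_{h,x}\|_\CC\le\kappa h^{-\beta}\qquad(x\in\Sigma,\ 0<h\le1).$$
\end{cond}

For kernels of the corresponding regularity, this holds with $\beta=0$ for $BV$ on an interval, with exponent $\beta$ for $\beta$-H\"older functions, and with $\beta=1$ for Lipschitz or $C^1$ functions.

\begin{cond}\label{local}
The point $x\in\Sigma$ satisfies $\mu(\BB(x,\rho))\le M\rho^d$ for all $\rho>0$.
\end{cond}

This holds, for some $M=M(x)$, at every Lebesgue point of $f$, and hence almost everywhere. The last condition is used only for lower bounds. The spaces just listed satisfy it.

\begin{cond}\label{low}
$\Sigma=[0,1]^d$, the point $x$ is interior, $0\le\beta\le1$, and $|g(y)-g(y')|\le2\|g\|_\CC|y-y'|^\beta$ for $g\in\CC$ and $y\ne y'$. We set $\rho_0=\frac14\operatorname{dist}(x,\partial\Sigma)$.
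\end{cond}

\subsection{Main result}
Write $f_h=\E\hat f_n$, $g_h=\E\hat g_n$, $r_h=g_h/f_h$ and
$$D_n(x)=\max\big(|\hat f_n(x)-f_h(x)|,\ |\hat g_n(x)-g_h(x)|\big).$$
Besides $\Delta$, we use the simpler quantity
$$v(m,h)=\frac1m\sum_{k=0}^{m-1}\delta_k^\gamma=\frac1{mh^d}\sum_{k=0}^{m-1}\Phi(k)^{d/(d+\beta)}.$$

\begin{theo}\label{upper}
Suppose that Assumptions \ref{kernel} and \ref{local} hold. There are $C\ge1$ and $c>0$, depending only on $d,\beta,\kappa,M$, with the following properties. For every rate $\Phi$, every $\Phi$-dependent process, all integers $1\le m\le n$ and all $0<h\le1$,
\begin{align}
\P\big(D_n(x)>Cq\,\Delta(m,h)\big)&\le e^{-qn/m}&&(q\ge1),\label{main}\\
\P\big(D_n(x)>t\big)&\le e\cdot\exp\Big(-\frac{c\min(t,t^2)}{v(n,h)}\Big)&&(t>0).\label{bern}
\end{align}
If $f_h(x)>0$, these bounds pass to $\hat r_n$ through the inequality
\begin{equation}\label{ratio}
|\hat r_n(x)-r(x)|\le2|r_h(x)-r(x)|+4D_n(x)/f_h(x).
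\end{equation}
As a consequence, if $h=h_n\to0$ and $v(n,h_n)\to0$, the following hold under Assumption \ref{kernel} alone.
\begin{itemize}
\item For almost every $x\in\Sigma$, $\hat f_n(x)\to f(x)$ in every $L^p$, $p<\infty$. So does $\hat r_n(x)\to r(x)$ if $f(x)>0$.
\item These convergences are almost sure if $v(\lceil n/\log n\rceil,h_n)\to0$.
\item If $K\ge0$, then $\E\int|\hat f_n-f|\,dx\to0$ and $\E\int|\hat r_n-r|\,d\mu\to0$.
\end{itemize}
\end{theo}

If $\sum\Phi(k)^\gamma<\infty$, the exponent in \eqref{bern} has the order $nh^d\min(t,t^2)$ given by Bernstein's inequality for independent data. For general $\Phi$, the sharp form is \eqref{main}, as the next result shows. An \emph{estimator} is any measurable function of $(X_i,Y_i)_{0\le i<n}$.

\begin{theo}\label{lower}
Suppose that Assumption \ref{low} holds. There is $c>0$, depending only on $d$ and $x$, with the following property. Let $\Phi$ be any rate, $1\le m\le n$ and $0<h\le\rho_0$. For every estimator $\tilde f_n$ there is a $\Phi$-dependent process such that $\frac12\le f\le2$ on $\Sigma$, the functions $f$ and $r$ are smooth on $\Sigma$ and constant on $\BB(x,h)$, and
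$$\P\big(|\tilde f_n-f(x)|\ge c\min(1,\Delta(m,h))\big)\ge\tfrac14e^{-n/m}.$$
The same holds for estimators of $r(x)$.
\end{theo}

For these processes $f_h(x)=f(x)$. Thus \eqref{main} with $q=1$ is optimal up to the constant $C$ whenever $\Delta(m,h)\le1$. By Lemma \ref{compare} below, it also follows that for $h_n\to0$ the condition $v(n,h_n)\to0$ is necessary and sufficient for $\hat f_n(x)-f_{h_n}(x)$ to tend to $0$ in probability uniformly over the $\Phi$-dependent processes with $f\le2$.

For $s>0$, let $\|\cdot\|_{C^s}$ be the sum of the sup norms on $\Sigma$ of the derivatives of order at most $\lceil s\rceil-1$ and of the H\"older constants, with exponent $s+1-\lceil s\rceil$, of those of top order. Let $\PP_s(\Phi)$ be the class of $\Phi$-dependent processes with $f\ge\frac12$ on $\Sigma$, $\|f\|_{C^s}\le2$ and $\|r\|_{C^s}\le2$. Put
$$h^*_m=\sup\{h\in(0,1]:\Delta(m,h)\ge h^s\},\qquad R_m=(h_m^*)^s.$$

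\begin{coro}\label{minimax}
Suppose that Assumptions \ref{kernel} and \ref{low} hold and that the moments of $K$ of orders $1,\dots,\lceil s\rceil-1$ vanish. For $1\le m\le n$ and $h=\min(2h_m^*,\rho_0)$,
\begin{align*}
\sup_{\PP_s(\Phi)}\P\big(|\hat f_n(x)-f(x)|>CqR_m\big)&\le e^{-qn/m}\qquad(q\ge1),\\
\inf_{\tilde f_n}\ \sup_{\PP_s(\Phi)}\P\big(|\tilde f_n-f(x)|\ge cR_m\big)&\ge\tfrac14e^{-n/m},
\end{align*}
where $C,c>0$ do not depend on $\Phi,m,n$. The same holds for $r$. In particular, for $1\le p<\infty$, the minimax $L^p(\P)$ risks for $f(x)$ and $r(x)$ are of order $R_n$.
\end{coro}

\subsection{Dynamical systems}
Let $T:\Sigma\to\Sigma$ be a measurable map preserving $\mu=f\,dx$. We say that $(T,\mu)$ has \emph{rate $\Phi$} if, for $k\ge1$, $g\in\CC$ and $\varphi\in L^1(\mu)$,
\begin{equation}\label{mixing}
\Big|\int g\cdot\varphi\circ T^k\,d\mu-\int g\,d\mu\int\varphi\,d\mu\Big|\le\Phi(k)\,\|g\|_\CC\,\|\varphi\|_{L^1(\mu)}.
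\end{equation}
Let $X_0$ have law $\mu$ and let $X_i=T^iX_0$. As in \cite{MD}, the map is estimated by
$$\hat T_n(x)=\frac{\sum_{i<n}(X_{i+1}+\eps_i)K_{h,x}(X_i)}{\sum_{i<n}K_{h,x}(X_i)}\qquad(0/0=0).$$
The vectors $\eps_i$ are independent of each other and of $X_0$, and their coordinates satisfy $\E e^{\lambda\eps_i^j}\le e^{\lambda^2\sigma^2/2}$ for some $\sigma>0$ and all real $\lambda$.

\begin{coro}\label{dyn}
Suppose that Assumptions \ref{kernel} and \ref{local} hold.
\begin{enumerate}
\item The upper bounds and convergences for $\hat f_n$ in Theorem \ref{upper} and Corollary \ref{minimax} hold for systems with rate $\Phi$.
\item Consider such a system. Suppose that $K\ge0$ and $C\Delta(m,h)\le f_h(x)/2$, with $m\le n$ and $C$ as in Theorem \ref{upper}. Let $o_h$ be the supremum of $|T(y)-T(x)|$ over $y\in\BB(x,h)\cap\Sigma$. Then, for $t>0$,
$$\P\big(|\hat T_n(x)-T(x)|>o_h+t\big)\le e^{-n/m}+2d\exp\Big(-\frac{nh^df_h(x)\,t^2}{4\kappa\sigma^2}\Big).$$
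\item Suppose that Assumption \ref{low} holds and that $\Phi(k)>0$ for all $k$. Suppose also that either $\beta>0$, or $d=1$ and $\|\cdot\|_\CC$ dominates the total variation. Then the lower bounds for $f(x)$ in Theorem \ref{lower} and Corollary \ref{minimax} remain true, with $\frac15$ in place of $\frac14$, when $(X_i)$ is required to be an orbit of a system with rate $\Phi$.
\end{enumerate}
\end{coro}

The maps constructed for (3) are only measurable, so faster rates are not excluded for smooth maps. We do not claim that (2) is optimal.

\section{Proofs}\label{sec2}

\subsection{Main ingredient: exponential inequality}
We treat short and long lags separately. For short lags we insert Gordin's corrector \cite{Go} into a product martingale, of the kind used for Markov chains in \cite{DV}. For long lags we use a dyadic martingale decomposition. That step, and the weight $k^{-1/2}$ it produces, are known from the work of McLeish \cite{ML} and of Peligrad, Utev and Wu \cite{PUW}.

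\begin{prop}\label{expo}
Let $\xi_0,\dots,\xi_{n-1}$ be adapted to a filtration $(\FF_i)_{i\in\Z}$, and write $\E_i=\E(\cdot\,|\,\FF_i)$. Suppose that $\|\E_{i-k}\xi_i\|_\infty\le\eta_k$ for all $i$ and all $k\ge0$, where $(\eta_k)$ is non-increasing and $\eta_0>0$. For integers $1\le L\le m\le n$, put
$$A=\sum_{k=0}^{L-1}\eta_k,\qquad B=\frac1{\sqrt m}\sum_{k=1}^m\frac{\eta_{\max(k,L)}}{\sqrt k}.$$
For $0<\theta\le1$ and $y\ge n/m$, with probability at least $1-5e^{-y}$,
$$\Big|\sum_i\xi_i\Big|\le\theta\Big(\sum_i|\xi_i|+n\eta_L\Big)+\frac{4Ay}\theta+5mBy.$$
\end{prop}

\begin{proof}
\emph{Short lags.} Let $\xi_i'=\xi_i-\E_{i-L}\xi_i$. Then $\E_{i-k}\xi'_i$ is bounded by $2\eta_k$ for $0\le k<L$ and vanishes for $k\ge L$. For $-1\le i\le n-1$, set $z_i=\sum_{j=i+1}^{n-1}\E_i\xi'_j$. We have $z_{n-1}=0$, $|z_{-1}|\le2A$ and, for $0\le i<n$,
$$|\xi'_i|+|z_i|\le2A,\qquad\E_{i-1}(\xi'_i+z_i)=z_{i-1}.$$
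For $|\lambda|\le1/(4A)$, each factor of
$$\Pi=\prod_{i=0}^{n-1}\frac{1+\lambda(\xi'_i+z_i)}{1+\lambda z_{i-1}}$$
is therefore positive with conditional mean $1$, so $\E\Pi=1$. Since $z_{n-1}=0$,
$$\log\big((1+\lambda z_{-1})\Pi\big)=\sum_{i=0}^{n-1}\big[\log(1+\lambda z_i+\lambda\xi'_i)-\log(1+\lambda z_i)\big].$$
By the mean value theorem, the $i$th bracket is $\lambda\xi_i'/(1+w_i)$ with $|w_i|\le2|\lambda|A\le\frac12$. It is thus at least $\lambda\xi'_i-4\lambda^2A|\xi_i'|$, and
$$\E\exp\Big(\lambda\sum\xi'_i-4\lambda^2A\sum|\xi'_i|\Big)\le\tfrac32.$$
Apply Markov's inequality with $\lambda=\pm\theta/(4A)$ and use $|\xi_i'|\le|\xi_i|+\eta_L$. Outside an event of probability at most $3e^{-y}$,
\begin{equation}\label{short}
\Big|\sum\xi'_i\Big|\le\theta\Big(\sum|\xi_i|+n\eta_L\Big)+\frac{4Ay}\theta.
\end{equation}

\emph{Long lags.} Let $\ell_j=2^jL$ and let $J\ge0$ be the first index with $\ell_J\ge m$. Write
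$$\E_{i-L}\xi_i=\sum_{j<J}d_{i,j}+\E_{i-\ell_J}\xi_i,\qquad d_{i,j}=\E_{i-\ell_j}\xi_i-\E_{i-2\ell_j}\xi_i.$$
The sum over $i$ of the last terms is bounded by $n\eta_m\le nB\le mBy$.

Say that $Z$ has parameter $\varsigma$ if $\E e^{\lambda Z}\le e^{\lambda^2\varsigma^2/2}$ for all real $\lambda$. By H\"older's inequality, parameters add under summation, without any independence. Fix $j<J$ and let $i$ run through a residue class modulo $\ell_j$. The $d_{i,j}$ are then at most $2n/\ell_j$ martingale differences, each lying conditionally in an interval of length $2\eta_{\ell_j}$. By Hoeffding's lemma their sum has parameter $\eta_{\ell_j}\sqrt{2n/\ell_j}$. Hence $\sum_i\sum_{j<J}d_{i,j}$ has parameter
$$\sqrt{2n}\sum_{j<J}\eta_{\ell_j}\sqrt{\ell_j}
\le2\sqrt{2n}\sum_{j<J}\ \sum_{\ell_j/2<k\le\ell_j}\frac{\eta_{\max(k,L)}}{\sqrt k}\le2\sqrt{2nm}\,B.$$
Outside an event of probability at most $2e^{-y}$, its absolute value is at most $4B\sqrt{nmy}\le4mBy$. Together with \eqref{short}, this proves the proposition.
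\end{proof}

\subsection{Proof of Theorem \ref{upper}}\label{upperproof}
We need two lemmas. In the first, the kernel is dominated by a wider bump whose width depends on the lag. A similar smoothing is used in \cite{DP} to compare dependence coefficients.

\begin{lem}\label{condi}
Let $W_i$ be one of $\chi_{h,x}(X_i)$, $K_{h,x}(X_i)$, $Y_iK_{h,x}(X_i)$. With $C_1=\kappa(2^\beta+2^{d+1}M+\kappa)$, we have for all $i,k\ge0$
$$\|\E(W_i\,|\,\MM_{i-k})-\E W_i\|_\infty\le\eta_k:=C_1h^d\min(\delta_k,\delta_k^\gamma).$$
\end{lem}

\begin{proof}
For $k=0$ the left side is at most $2\kappa\le C_1=\eta_0$. For $k\ge1$, \eqref{phi} bounds it by $\kappa\Phi(k)h^{-\beta}=\kappa h^d\delta_k$. This suffices if $\delta_k\le2^{d+\beta}$, because then $\delta_k\le2^\beta\delta_k^\gamma$. Otherwise $\rho=\Phi(k)^{1/(d+\beta)}$ lies in $(2h,1]$, so $|W_i|\le\kappa\chi_{\rho,x}(X_i)$. By \eqref{phi} for $\chi_{\rho,x}$, the left side is at most
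$$\kappa\big(2\E\chi_{\rho,x}(X_i)+\kappa\Phi(k)\rho^{-\beta}\big)\le\kappa(2^{d+1}M+\kappa)\rho^d.$$
Finally $\rho^d=h^d\delta_k^\gamma$.
\end{proof}

\begin{lem}\label{compare}
With $\Delta=\Delta(m,h)$ and $v=v(m,h)$, we have $\Delta\le v+5\sqrt v$ and $v\le\Delta+\Delta^\gamma$.
\end{lem}

\begin{proof}
Clearly $a\le v$. For $1\le k\le m$, monotonicity gives $k\delta_k^\gamma\le mv$, so $\min(1,\delta_k)\le\min(1,mv/k)$. Therefore
$$b\le m^{-1/2}\int_0^\infty\min(1,mv/y)\,y^{-1/2}\,dy=4\sqrt v.$$
Conversely, Jensen's inequality gives $v-a\le(\frac1m\sum_{k<m}\delta_k\Id_{\{\delta_k<1\}})^\gamma\le b^\gamma$, since $\delta_0\ge1$ and $1/m\le1/\sqrt{mk}$ for $1\le k\le m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $L$ be the number of $k\in\{0,\dots,m-1\}$ with $\delta_k\ge1$, so that $1\le L\le m$. We apply Proposition \ref{expo} to $\xi_i=W_i-\E W_i$ for the three sequences of Lemma \ref{condi}. Then $A=C_1h^dma$. Let $1\le k\le m$. If $L<m$, then $\delta_L<1$ and $\eta_{\max(k,L)}\le C_1h^d\min(1,\delta_k)$. If $L=m$, then $\eta_{\max(k,L)}=\eta_m\le A/m$. In both cases
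$$\eta_L\le C_1h^d(1+a),\qquad B\le C_1h^d(b+2a).$$
Let $\nu=(nh^d)^{-1}\sum_i\chi_{h,x}(X_i)$. We have $\E\nu\le2^dM$ and $\sum|\xi_i|\le\kappa nh^d(\nu+\E\nu)$. Take $y=4qn/m$. For each sequence and each fixed $\theta\in(0,1]$, with probability at least $1-5e^{-y}$,
\begin{equation}\label{self}
\frac1{nh^d}\Big|\sum\xi_i\Big|\le\theta\kappa\nu+C_2\Big(\theta+\frac{qa}\theta+qb\Big).
\end{equation}
Here $C_2$, like $C_3$ below, depends only on $d,\beta,\kappa,M$.

For $W_i=\chi_{h,x}(X_i)$ the left side is $|\nu-\E\nu|$. Taking $\theta=1/(2\kappa)$ and using $b\le2$, we get $\nu\le C_3q(1+a)$. For the other two sequences take $\theta=\min(1,\sqrt a)$. Both $\theta(1+a)$ and $a/\theta$ are at most $a+\sqrt a$, so \eqref{self} gives $D_n(x)\le Cq\Delta(m,h)$. The exceptional events have total probability at most $15e^{-4qn/m}\le e^{-qn/m}$. This proves \eqref{main}.

For \eqref{bern} we may assume $t\le2\kappa h^{-d}$, since $D_n(x)\le2\kappa h^{-d}$. Let
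$$m'=\frac{C'n\,v(n,h)}{\min(t,t^2)},\qquad C'=\max(2\kappa,36C^2).$$
Since $nv(n,h)\ge h^{-d}$, we have $m'\ge1$, and $m=\lceil m'\rceil\le2m'$. We claim that $\P(D_n(x)>t)\le e^{1-n/m}$, which gives \eqref{bern} with $c=1/(2C')$. The claim is trivial if $m>n$. Otherwise $v(m,h)\le nv(n,h)/m\le\min(t,t^2)/C'$. Lemma \ref{compare} then gives $C\Delta(m,h)\le t$, and \eqref{main} applies.

Inequality \eqref{ratio} is trivial if $D_n(x)>f_h(x)/2$, because its left side is at most $2$. Otherwise $\hat f_n(x)\ge f_h(x)/2$ and, at the point $x$,
$$|\hat g_n-r\hat f_n|\le2D_n+f_h\,|r_h-r|.$$
Divide by $\hat f_n(x)$. Truncation can only reduce the distance to $r(x)$.

It remains to prove the convergences. At a common Lebesgue point of $f$ and $rf$, Assumption \ref{local} holds, $f_h(x)\to f(x)$ and $g_h(x)\to r(x)f(x)$. Integrating \eqref{main} over $q$, with $m=n$, bounds $\|D_n(x)\|_p$ by a multiple of $\Delta(n,h_n)$. This tends to $0$ by Lemma \ref{compare}, and with \eqref{ratio} we get the first item. For the second, take $m=\lceil n/\log n\rceil$ and $q=3$, and use the Borel--Cantelli lemma. The third follows from the first by dominated convergence, since $\int|\hat f_n-f|=2\int(f-\hat f_n)_+$ with $(f-\hat f_n)_+\le f$, and $|\hat r_n-r|\le2$.
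\end{proof}

\begin{rems}
(1) Suppose, as in \cite{MD}, that \eqref{phi} for $g(X_j)$ is known only for the filtration of $X$. Proposition \ref{expo} is applied to each sequence separately, so a common filtration was needed only for the widening step in Lemma \ref{condi}. If we omit that step, all the arguments hold with $\delta_k^\gamma$ replaced by $\delta_k$. Nothing changes when $\beta=0$. For any $\beta$ and summable $\Phi$ we get
$$\P(D_n(x)>t)\le e\cdot\exp\Big(-\frac{c\,nh^{d+\beta}\min(t,t^2)}{\sum_k\Phi(k)}\Big).$$
The estimators of \cite{MD} are normalized by $nh$, which corresponds to $d=1$. In that case this exponent gains a factor $1/h$ over $nh^{\beta+2}t^2$ for $t\le1$. It is at least of that order on the whole relevant range $t\le2\kappa/h$. The bias estimates of \cite{MD} apply unchanged.

(2) The rate $O_\P(n^{-\vartheta})$ for every $\vartheta<1/2$, also stated in \cite{MD}, does not hold in general. For independent uniform data on $[0,1]$ and $h=n^{-1/4}$, the central limit theorem gives fluctuations of order $n^{-3/8}$.
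\end{rems}

\subsection{Proofs of Theorem \ref{lower} and Corollary \ref{minimax}}
We use Le Cam's two-point method (see \cite[Chapter 2]{Ts}). The two processes differ only in the law of a hidden independent sequence.

\begin{prop}\label{two}
Under the hypotheses of Theorem \ref{lower}, let $0<\tau\le\frac13\min(1,\Delta(m,h))$. There are two $\Phi$-dependent processes, with laws $\P_0$ and $\P_1$, and a smooth function $u$ such that:
\begin{enumerate}
\item $(f,r)=(1,\frac12)$ under $\P_0$ and $(f,r)=(1+\frac u2,\frac{1+u}{2+u})$ under $\P_1$;
\item $|u|\le\tau$, the derivatives of $u$ of order $j$ are bounded by $C(d,j)\tau h^{-j}$, and on $\BB(x,h)$ the function $u$ is constant and at least $c(d,x)\tau$, where $c(d,x)>0$;
\item the Kullback--Leibler divergence of the law of $(X_i,Y_i)_{0\le i<n}$ under $\P_1$ from its law under $\P_0$ is at most $n/m$.
\end{enumerate}
\end{prop}

\begin{proof}
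\emph{Bumps.} Fix a smooth probability density $w\le1$ that is supported in $[-2,2]^d$ and equals $w(0)>0$ on $[-1,1]^d$. Put $w_\rho(y)=\rho^{-d}w((y-x)/\rho)$ and
$$\psi_\rho=\rho^d(w_h-w_{2\rho})\qquad(h\le\rho\le\rho_0).$$
This function has integral $0$ and is supported in $\BB(x,4\rho)\subset\Sigma$. It satisfies $-1\le\psi_\rho\le(\rho/h)^d$, and its derivatives of order $j$ are bounded by $C(d,j)(\rho/h)^dh^{-j}$. On $\BB(x,h)$ it is constant and at least $\frac12w(0)(\rho/h)^d$. Since $\int|\psi_\rho|\le2\rho^d$, Assumption \ref{low} gives
\begin{equation}\label{dual}
\Big|\int g\psi_\rho\Big|=\Big|\int(g-g(x))\psi_\rho\Big|\le16\rho^{d+\beta}\|g\|_\CC.
\end{equation}

\emph{The common scheme.} Let $(\omega_i)_{i\in\Z}$ be independent with law $\pi_j$ under $\P_j$, $j=0,1$, and write $\E^j$ for the expectation. We shall construct uniformly bounded random functions $G_i$ on $\Sigma$, obtained by one fixed rule from $(\omega_i,\dots,\omega_{i-m+1})$, with four properties.
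\begin{itemize}
\item[(G1)] $\int G_i=0$, $G_i\ge-\frac1{32}$ and $|\E^0G_0|\le\frac1{32}$.
\item[(G2)] For each $k\ge1$ we can write $G_i=G'+G''$, where $G'$ depends only on $\omega_i,\dots,\omega_{i-k+1}$, and $|\int gG''|\le\frac12\Phi(k)\|g\|_\CC$ for all $g\in\CC$.
\item[(G3)] $u:=\E^1G_0-\E^0G_0$ is a finite sum $\sum\lambda_\rho\psi_\rho$ with $\lambda_\rho\ge0$ and $\rho_0^d\tau/512\le\sum\lambda_\rho(\rho/h)^d\le\tau$.
\item[(G4)] $\KL(\pi_1,\pi_0)\le1/(2m)$.
\end{itemize}
Given $\omega$, draw the pairs $(X_i,Y_i)$ independently, each from its own auxiliary uniform variable $U_i$, as follows. The variable $Y_i$ is uniform on $\{0,1\}$. Given $Y_i$, the point $X_i$ has density $1+Y_i(G_i-\E^0G_0)$ on $\Sigma$. This is a probability density by (G1). The process is stationary and satisfies (1), and (G3) gives (2).

For $W_i=g(X_i)$ or $Y_ig(X_i)$, the variable $\E^j(W_i\,|\,\omega)$ is a constant plus $\frac12\int gG_i$. Let $\FF_i=\sigma(\omega_l,U_l:l\le i)$, which contains $\MM_i$. In (G2), $G'$ is independent of $\FF_{i-k}$. Hence
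\begin{equation}\label{half}
\|\E^j(W_i\,|\,\FF_{i-k})-\E^jW_i\|_\infty\le\tfrac12\Phi(k)\|g\|_\CC\qquad(k\ge1),
\end{equation}
and both processes are $\Phi$-dependent. Under both laws the sample is obtained from $n+m-1\le2n$ of the $\omega_i$ through the same Markov kernel. So (G4) gives (3).

Since $\tau\le\frac13\min(1,\Delta(m,h))$, we have $\tau\le\sqrt a$ or $\tau\le b$. We construct $G_i$ in each case.

\emph{First case: $\tau\le\sqrt a$ (clusters).} Let $L$ be as in Section \ref{upperproof} and let $\Lambda=ma=\sum_{k<L}\delta_k^\gamma\ge L$. For $k<L$ put $\sigma_k=\min(\rho_0,\Phi(k)^{1/(d+\beta)})$. Then
$$h\le\sigma_k\le\rho_0,\qquad\rho_0^d\,\delta_k^\gamma\le(\sigma_k/h)^d\le\delta_k^\gamma.$$
Let $\pi_j$ be the Bernoulli law with parameter $p_j$, where $p_0=1/(4\Lambda)$ and $p_1=(1+\tau)p_0\le1/(2L)$. Let $N_i=\min\{k\ge0:\omega_{i-k}=1\}$ and
$$G_i=\tfrac1{32}\sum_{k<L}\Id_{\{N_i=k\}}\,\psi_{\sigma_k}.$$
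Property (G1) holds because $|\E^0G_0|\le p_0\Lambda/32$. For (G2), take $G'=G_i\Id_{\{N_i<k\}}$ and use \eqref{dual} with $\sigma_l^{d+\beta}\le\Phi(k)$ for $l\ge k$.

We have $\P_j(N_0=k)=p_j(1-p_j)^k$. The derivative of $p(1-p)^k$ is $(1-p)^{k-1}(1-(k+1)p)$, which lies in $[\frac14,1]$ for $k<L$ and $p\le1/(2L)$. Thus $u=\sum_{k<L}\lambda_k\psi_{\sigma_k}$ with $\tau p_0/128\le\lambda_k\le\tau p_0/32$, and (G3) follows. Bounding the divergence by the $\chi^2$ distance gives
$$\KL(\pi_1,\pi_0)\le\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{\tau^2}{3\Lambda}\le\frac1{3m}.$$

\emph{Second case: $\tau\le b$ (slow drift).} Put $\bar\delta_k=\min(1,\delta_k)$ for $1\le k\le m$ and $\bar\delta_k=0$ for $k>m$. Let $\pi_0=\mathcal N(0,1)$ and $\pi_1=\mathcal N(\vartheta,1)$, with $\vartheta=\tau/(b\sqrt m)\le m^{-1/2}$. Then (G4) holds. Define
$$G_i=\tfrac1{32}V_i\,\psi_h,\qquad V_i=\sum_{l=1}^m(\bar\delta_l-\bar\delta_{l+1})\sin\Big(\frac{\omega_i+\dots+\omega_{i-l+1}}{\sqrt l}\Big).$$
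Property (G1) holds since $|V_i|\le1$, $|\psi_h|\le1$ and $\E^0V_i=0$. For (G2), let $G'$ collect the terms with $l\le k$. The other terms of $V_i$ have a sum bounded by $\bar\delta_{k+1}\le\delta_k$, and \eqref{dual} applies with $\delta_kh^{d+\beta}=\Phi(k)$. Finally,
$$\E^1V_0=e^{-1/2}\sum_{l=1}^m(\bar\delta_l-\bar\delta_{l+1})\sin(\vartheta\sqrt l),$$
and summation by parts gives
$$\sum_{l=1}^m(\bar\delta_l-\bar\delta_{l+1})\sqrt l=\sum_{k=1}^m\bar\delta_k\big(\sqrt k-\sqrt{k-1}\big)\in\big[\tfrac12b\sqrt m,\ b\sqrt m\big].$$
As $y/2\le\sin y\le y$ on $[0,1]$, we get $\tau/8\le\E^1V_0\le\tau$. This proves (G3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For the two processes of Proposition \ref{two}, the values of $f(x)$ differ by $u(x)/2$ and those of $r(x)$ by at least $u(x)/5$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Ts} states that $P(E)+Q(E^c)\ge\frac12e^{-\KL(Q,P)}$ for any two probabilities and any event $E$. Apply it to the two laws of the sample, with $E$ the event that the estimator is at distance at least $u(x)/10$ from its target under $\P_0$. Under one of the two laws, the error is then at least $u(x)/10\ge c(d,x)\tau/10$ with probability at least $\frac14e^{-n/m}$. Take $\tau=\frac13\min(1,\Delta(m,h))$.
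\end{proof}

\begin{proof}[Proof of Corollary \ref{minimax}]
The function $\Delta(m,\cdot)$ is non-increasing and at least $1/(mh^d)$. So $h_m^*>0$, with $\Delta(m,h)\ge h^s$ for $h<h^*_m$ and $\Delta(m,h)<h^s$ for $h_m^*<h\le1$.

For the upper bound, first suppose that $h^*_m$ exceeds a small fixed constant. Then $h$ and $R_m$ are bounded below and the errors are bounded, so the claim is trivial. Otherwise $h=2h^*_m$. Taylor's formula bounds $|f_h(x)-f(x)|$ and $|g_h(x)-r(x)f(x)|$ by $O(h^s)$. Hence $f_h(x)\ge\frac14$ and $|r_h(x)-r(x)|=O(h^s)$. Now use \eqref{main} and \eqref{ratio}, with $M=2^{d+1}$.

For the lower bound, apply Proposition \ref{two} with $h=\rho_0h^*_m$ and $\tau=c'h^s$, where $c'\le\frac13$. By (2) and interpolation, $\|u\|_{C^s}=O(c')$. Under $\P_1$ we have $f=1+\frac u2$ and $r=\frac12+\frac u4\sum_{j\ge0}(-u/2)^j$. Multiplication is continuous in $C^s$, so both processes belong to $\PP_s(\Phi)$ when $c'$ is small. Conclude as in the previous proof. The statement on risks follows by taking $m=n$ and integrating over $q$.
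\end{proof}

\subsection{Dynamical systems and time reversed process}
The upper bounds pass to dynamical systems by reversing time, as in \cite{DP,MD}. For the lower bounds we go the other way and imitate a process by an orbit. We hide the whole future in the fine digits of the present point, and then scramble these digits with an unknown key.

\begin{lem}\label{imit}
Under the hypotheses of Corollary \ref{dyn}(3), let $(X_i)$ be one of the two processes constructed in Proposition \ref{two}, with marginal law $\mu$. For every Borel set $E\subset\Sigma^n$,
$$\sup_T\ \mu\{y:(y,Ty,\dots,T^{n-1}y)\in E\}\ge\P\big((X_{n-1},\dots,X_0)\in E\big),$$
where the supremum is over the measurable $\mu$-preserving maps satisfying \eqref{mixing}.
\end{lem}

\begin{proof}
Put $\varpi(\rho)=2\rho^\beta$ if $\beta>0$, and $\varpi(\rho)=\rho$ otherwise. Consider a finite family of compact connected sets $I\subset\Sigma$, of diameter at most $\rho$, whose pairwise intersections are negligible. The hypotheses on $\CC$ give
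\begin{equation}\label{osc}
\sum_I\Leb(I)\osc_Ig\le\varpi(\rho)\|g\|_\CC.
\end{equation}
We shall use the fact that every atomless standard probability space is isomorphic to $[0,1]$ with Lebesgue measure \cite[Theorem 17.41]{Ke}.

Identify each $(\omega_i,U_i)$ with a uniform variable and reverse time. We may then write $X_i=F(\zeta_i,\dots,\zeta_{i+m-1})$, where $\zeta=(\zeta_i)_{i\ge0}$ is an independent uniform sequence, and the probability to be approached is $\P((X_0,\dots,X_{n-1})\in E)$. Let $S$ be the shift on $\zeta$ and let $\GG_k=\sigma(\zeta_i:i\ge k)$. For $k\ge1$, \eqref{half} becomes
\begin{equation}\label{half2}
\|\E(g(X_0)\,|\,\GG_k)-\mu(g)\|_\infty\le\tfrac12\Phi(k)\|g\|_\CC.
\end{equation}
By construction, the conditional density of $X_0$ given $\GG_k$ is bounded by a number $D$ independent of $k\ge1$, and $(X_0,\dots,X_{n-1})$ has a density.

\emph{The maps.} Cut $\Sigma$ into closed dyadic cubes $Q$ of side $\rho$, with $D\varpi(\rho)\le\frac12\Phi(m)$. The density $f$ is continuous and positive. So the successive conditional quantile functions define a homeomorphism $J_Q:[0,1]^d\to Q$ that carries Lebesgue measure to $\mu(\cdot\,|\,Q)$; this is the inverse of Rosenblatt's transformation \cite{Ro}. Call \emph{$\ell$-cells} the images under the $J_Q$ of the dyadic cubes of side $2^{-\ell}$. By uniform continuity there are integers $\ell_0<\ell_1<\cdots$ such that the largest diameter $\rho'_j$ of an $\ell_j$-cell satisfies $2\varpi(\rho'_j)\le\Phi(m+j)$.

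Apply the isomorphism theorem to each set $\{F\in Q\}$. Modulo null sets, this puts $(\zeta_0,\dots,\zeta_{m-1})$ in bijection with a pair $(Q,\zeta_0')$, where $Q$ is the cube containing $X_0$ and $\zeta'_0$ is uniform and independent of $Q$. For $j\ge1$ let $\zeta_j'=\zeta_{m+j-1}$.

Partition the binary places of a point of $[0,1]^d$ into infinite sets $P_0,P_1,\dots$, in such a way that the first $\ell_j$ places of every coordinate lie in $P_0\cup\dots\cup P_j$. Write the digits of $\zeta'_j$ in the places $P_j$. This defines a uniform point $Z\in[0,1]^d$, independent of $Q$. For a family $\be=(e_Q)$ of points of $[0,1]^d$, put
$$H_\be(\zeta)=J_Q(Z\oplus e_Q),$$
where $\oplus$ is digitwise addition modulo $2$. Then $H_\be$ is an isomorphism, modulo null sets, from the space of sequences $\zeta$ onto $(\Sigma,\mu)$. So $T_\be=H_\be\circ S\circ H_\be^{-1}$ preserves $\mu$, and $X_i'=H_\be(S^i\zeta)$ is a stationary orbit of $T_\be$. The points $X'_i$ and $X_i$ lie in the same cube.

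\emph{Decay of correlations.} Since $X'_k$ is $\GG_k$-measurable, \eqref{mixing} for $T_\be$ follows from
$$\|\E(g(X'_0)\,|\,\GG_k)-\mu(g)\|_\infty\le\Phi(k)\|g\|_\CC.$$
For $1\le k<m$ this is a consequence of \eqref{half2}, because \eqref{osc} gives
$$\E\big(|g(X_0')-g(X_0)|\,\big|\,\GG_k\big)\le D\varpi(\rho)\|g\|_\CC\le\tfrac12\Phi(k)\|g\|_\CC.$$
Let $k=m+j$ with $j\ge0$. The $\ell_j$-cell containing $X_0'$ is a function of $\zeta_0,\dots,\zeta_{k-1}$, and is therefore independent of $\GG_k$. Both $\E(g(X_0')\,|\,\GG_k)$ and $\mu(g)$ thus lie between $\sum\mu(I)\inf_Ig$ and $\sum\mu(I)\sup_Ig$, where $I$ runs over the $\ell_j$-cells. By \eqref{osc} and $f\le2$, they differ by at most $2\varpi(\rho_j')\|g\|_\CC\le\Phi(k)\|g\|_\CC$.

\emph{A random key.} Take the $e_Q$ independent and uniform, independently of $\zeta$. Let $Q_i$ be the cube containing $X_i$. Given $\zeta$, if $Q_0,\dots,Q_{n-1}$ are distinct, then $X'_0,\dots,X_{n-1}'$ are independent with laws $\mu(\cdot\,|\,Q_i)$. Since $(X_0,\dots,X_{n-1})$ has a density, the cubes are distinct with probability tending to $1$ as $\rho\to0$.

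The law $\E\big[\bigotimes_i\mu(\cdot\,|\,Q_i)\big]$ has a density with respect to $\mu^{\otimes n}$. It is the conditional expectation of the density of $(X_0,\dots,X_{n-1})$ given the partition into products of cubes. By martingale convergence, it tends to that density in $L^1$. Hence the law of $(X'_0,\dots,X'_{n-1})$, averaged over $\be$, tends to the law of $(X_0,\dots,X_{n-1})$ in total variation. The supremum over $\be$ is at least the average, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dyn}]
(1) By duality, \eqref{mixing} says that
$$\|\E(g(X_j)\,|\,X_{j+k})-\mu(g)\|_\infty\le\Phi(k)\|g\|_\CC.$$
The point $X_{j+k}$ determines all later points. So the sequence $(X_{n-1-i})_{0\le i<n}$, with $Y_i=1$, satisfies \eqref{phi} for the indices below $n$. No other index was used in the proofs, and $\hat f_n$ does not depend on the order of the sample.

(2) By (1), with probability at least $1-e^{-n/m}$ we have $\sum_iK_{h,x}(X_i)\ge nh^df_h(x)/2$. Condition on an orbit with this property. The weighted mean of the points $X_{i+1}=T(X_i)$ is within $o_h$ of $T(x)$. Each coordinate of the weighted mean of the $\eps_i$ is sub-Gaussian, with squared parameter
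$$\sigma^2\frac{\sum K_{h,x}(X_i)^2}{\big(\sum K_{h,x}(X_i)\big)^2}\le\frac{2\kappa\sigma^2}{nh^df_h(x)}.$$
A union bound over the coordinates gives the result.

(3) Given an estimator $\tilde f_n$, apply the lower bounds for processes to $\tilde f_n(X_{n-1},\dots,X_0)$. They are attained by a process of Proposition \ref{two}. Now use Lemma \ref{imit}, with $E$ the set of samples on which the error is at least the stated threshold. The systems it provides have the same density $f$ as that process.
\end{proof}

\section{Examples}\label{sec3}

\subsection{Polynomial rates}
Let $\Phi(k)=(1+k)^{-\alpha}$ with $\alpha>0$, let $h\le\frac12$, and put $\ell=h^{-(d+\beta)/\alpha}$. Then $\delta_k=(\ell/(1+k))^\alpha$ and $h^{-d}=\ell^{\alpha\gamma}$. If $\ell\ge m$, then $a\ge1$. If $\ell<m$, then
$$ma=h^{-d}\sum_{1\le j\le\ell}j^{-\alpha\gamma},\qquad\sqrt m\,b\asymp\sqrt\ell+\ell^\alpha\sum_{\ell<k\le m}k^{-\alpha-1/2}.$$
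Evaluating the two sums gives the table below. The middle column is the order of $\Delta(m,h)$, both being truncated at $1$. The last column is the order of $R_m$ for $m\ge2$.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}\hline
decay&deviation $\Delta(m,h)$&minimax rate $R_m$\\\hline
$\alpha>1+\beta/d$&$(mh^d)^{-1/2}$&$m^{-s/(2s+d)}$\\\hline
$\alpha=1+\beta/d$&$\big(\log(1/h)/(mh^d)\big)^{1/2}$&$(\log m/m)^{s/(2s+d)}$\\\hline
$\frac12<\alpha<1+\beta/d$&$(\ell/m)^{1/2}$&$m^{-\alpha s/(2\alpha s+d+\beta)}$\\\hline
$\alpha=\frac12$&$(\ell/m)^{1/2}\log(e+m/\ell)$&$(\log m/\sqrt m)^{s/(s+d+\beta)}$\\\hline
$\alpha<\frac12$&$(\ell/m)^{\alpha}$&$m^{-\alpha s/(s+d+\beta)}$\\\hline
\end{tabular}
\end{center}
\medskip

Take $m=n$ for the minimax risk, and $m\approx n/z$ for the minimax error at confidence level $1-e^{-z}$. Both logarithmic factors are unavoidable. For Lipschitz observables in dimension one and $1<\alpha<2$, the coefficients are summable, yet no estimator reaches the rate of the independent case.

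The estimator of the map tolerates slower decay. Suppose that $T$ is Lipschitz near an interior point $x$ at which $f$ is continuous and positive, and take $K\ge0$ and $h=n^{-1/(d+2)}$. If $\alpha>(d+\beta)/(d+2)$, then $v(n,h)\to0$, so $\Delta(m,h)\to0$ for some $m=o(n)$. Corollary \ref{dyn}(2) then gives $|\hat T_n(x)-T(x)|=O_\P(n^{-1/(d+2)})$.

\subsection{In dimension one: piecewise expanding maps}
Let $T$ be a uniformly expanding map of $[0,1]$ with finitely many $C^2$ branches and the covering property. Its invariant density has bounded variation and is bounded below, and \eqref{mixing} holds with a geometric rate for a multiple of the $BV$ norm (see \cite{Li} and \cite[Section 3.1]{MD}). For a kernel of bounded variation, \eqref{bern} gives
$$\P\big(|\hat f_n(x)-f_h(x)|>t\big)\le e\cdot\exp\big(-c\,nh\min(t,t^2)\big)$$
at every $x$, where \cite{MD} has the exponent $nh^2t^2$. Since $f$ is differentiable almost everywhere, $h=n^{-1/3}$ gives $|\hat f_n(x)-f(x)|=O_\P(n^{-1/3})$ for almost every $x$.

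\subsection{In dimension one: an unbounded density}
The map $T(y)=4y(1-y)$ is conjugate to the tent map by $y\mapsto\sin^2(\pi y/2)$. This change of variable preserves total variation, and the transfer operator of the tent map contracts it by a factor $\frac12$. So \eqref{mixing} holds on $BV$ with $\Phi(k)=2^{-k}$. The invariant density $1/(\pi\sqrt{y(1-y)})$ is unbounded, but Assumption \ref{local} holds at every $x\in(0,1)$. The inequality of the previous example therefore holds at each such point, with $c$ depending on $x$.

\begin{thebibliography}{99}
\bibitem{BZ} G. Blanchard, O. Zadorozhnyi, \emph{Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods}, Bernoulli 25 (2019); arXiv:1712.01934.
\bibitem{DM} J. Dedecker, F. Merlev\`ede, \emph{Density estimation for $\beta$-dependent sequences}, arXiv:1605.05055.
\bibitem{DP} J. Dedecker, C. Prieur, \emph{New dependence coefficients. Examples and applications to statistics}, Probab. Theory Related Fields 132 (2005), 203--236.
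\bibitem{DV} M. D. Donsker, S. R. S. Varadhan, \emph{Asymptotic evaluation of certain Markov process expectations for large time, I}, Comm. Pure Appl. Math. 28 (1975), 1--47.
\bibitem{Go} M. I. Gordin, \emph{The central limit theorem for stationary processes}, Dokl. Akad. Nauk SSSR 188 (1969), 739--741.
\bibitem{HS} H. Hang, I. Steinwart, \emph{A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning}, Ann. Statist. 45 (2017), 708--743.
\bibitem{HSFS} H. Hang, I. Steinwart, Y. Feng, J. A. K. Suykens, \emph{Kernel density estimation for dynamical systems}, J. Mach. Learn. Res. 19 (2018); arXiv:1607.03792.
\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{Li} C. Liverani, \emph{Decay of correlations for piecewise expanding maps}, J. Statist. Phys. 78 (1995), 1111--1129.
\bibitem{MD} V. Maume-Deschamps, \emph{Exponential inequalities and functional estimations for weak dependent datas; applications to dynamical systems}, arXiv:math/0604214 (2006).
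\bibitem{ML} D. L. McLeish, \emph{A maximal inequality and dependent strong laws}, Ann. Probab. 3 (1975), 829--839.
\bibitem{PUW} M. Peligrad, S. Utev, W. B. Wu, \emph{A maximal $\mathbb L_p$-inequality for stationary sequences and its applications}, Proc. Amer. Math. Soc. 135 (2007), 541--550.
\bibitem{RW} N. Ragache, O. Wintenberger, \emph{Convergence rates for density estimators of weakly dependent time series}, arXiv:math/0603254 (2006).
\bibitem{Ro} M. Rosenblatt, \emph{Remarks on a multivariate transformation}, Ann. Math. Statist. 23 (1952), 470--472.
\bibitem{Ts} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{YS} Z. Yuan, M. Spindler, \emph{An improved Bernstein-type inequality for $\CC$-mixing-type processes and its application to kernel smoothing}, arXiv:2208.11481. A later version, by Z. Yuan and H. Dette, is entitled \emph{Exponential inequalities for some mixing processes and dynamic systems}.
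\end{thebibliography}

\end{document}
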